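# A Steady-State Law for Trust in Decentralized Clustering with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In integrated clustering and learning over multi-task networks, an agent tests each neighbor against a fused estimate built from the neighbors it already trusts. We ask which cluster this feedback loop selects in the long run. We treat Gaussian mean estimation with uniform combination weights, models in general position, and a small generic test threshold $\alpha$. As the step-size vanishes, the fractions of time spent with the locally stable clusters obey a Gibbs law. Its exponents are determined up to an error of order $\alpha^{1/6}(1+\alpha n)$, where $n$ is the number of neighbors. For equal noise levels, the energy of a cluster is proportional to its squared distance from the agent's model minus $\alpha$ times its size. A sufficiently large foreign cluster therefore captures the agent, and the error probabilities of both types then tend to one. We also show that a suitable fixed self-weight prevents capture and, for equal noise levels, gives a better error exponent than the decoupled pairwise test.

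## I. Introduction and Related Work

Agents in a multi-task network observe data from several unknown models. An agent gains by averaging with neighbors that share its model, and it becomes biased by averaging with the others. It must therefore learn whom to trust while it learns its model.

One approach keeps the two tasks apart. Zhao and Sayed [2] compare iterates that are unaffected by earlier clustering decisions, and recent work on collaborative mean estimation [4] prunes links by comparing local averages. A second approach feeds the outcome of cooperation back into clustering, as with the adaptive weights of [3]. Khawatmi, Sayed and Zoubir [1] proposed a particularly direct form of feedback, used again in [5]: an agent trusts a neighbor whose iterate stays within $\sqrt\alpha$ of the agent's *fused* estimate.

It is concluded in [1] that both types of clustering error decay exponentially in the inverse step-size when $\sqrt\alpha$ is below the model separation. That derivation centers the fused estimate at the agent's own model, which presupposes that no foreign neighbor is trusted. For a different, decision-based scheme, Marano and Sayed [6] observed in simulation that a surrounded agent can follow the wrong cluster, and they responded by decoupling the tasks. We know of no steady-state analysis of the closed loop in [1].

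In this work we ask: *whom does the agent end up trusting?* Suppose the agent belongs to cluster 1 and has $n_c$ neighbors in cluster $c$, whose model is $m_c$ and whose noise variance is $\sigma_c^2$. Define

$$E_c\triangleq\frac{\|m_c-m_1\|^2}{\sigma_1^2}-\frac{\alpha n_c}{\sigma_c^2}.\tag{1}$$

We work with Gaussian data, uniform weights, models in general position and a small generic $\alpha$. For small step-sizes $\mu$, each locally stable cluster is then trusted for a fraction $e^{-(E_c-\min_aE_a)/\mu}$ of the time, up to an error of order $\alpha^{1/6}(1+\alpha n)$ in the energy difference. The smoothing parameters do not enter this law. It follows that the conclusion of [1] needs an additional condition on the neighborhood.

The energy function used in our proof is the classical one for flat-kernel mean shift [7]. The passage from transition rates to a steady-state law follows the plan of Freidlin and Wentzell [8], and large deviations have been applied to tracking loops before [9]. The new step is to compute the transition rates of this discontinuous loop, which has memory. We turn the mean-shift energy into an exponential martingale, and we match the resulting bound with a path on which a whole cluster is dropped at one instant.

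Sections II and III describe the model and the scheme. Section IV develops the energy function, and Section V derives the steady-state law. Section VI gives a remedy, and Section VII shows capture in a small neighborhood.

**Notation.** The norm is Euclidean. The letter $K$ denotes constants that depend only on the models and noise levels and may change between occurrences. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\mu\to0$ with everything else fixed. Throughout, $\mu$ is sufficiently small, depending on all other parameters.

## II. Network and Data Model

### A. Network Overview

Fix an agent $k$ in an arbitrary graph. Let $\mathcal N$ be the set of its $n$ neighbors, excluding $k$. The clusters represented in $\mathcal N\cup\{k\}$ are numbered $1,\dots,C$, with $C\ge2$ and with $k$ in cluster 1. The neighbors in cluster $c$ form the set $\mathcal C_c$, of size $n_c$. Only $\mathcal C_1$ may be empty.

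The models $m_c\in\mathbb R^M$ are distinct. Their smallest and largest mutual distances are $\delta$ and $D$, and $D_c\triangleq\|m_c-m_1\|$. The model of agent $\ell$ is written $w_\ell^\circ$.

### B. Data Model

At time $i$, an agent $\ell$ in cluster $c$ observes $w_\ell^\circ+v_{\ell,i}$. The noises $v_{\ell,i}$ are independent over agents and time, and Gaussian with mean zero and covariance $\sigma_c^2I_M>0$. Let $\underline\sigma$ and $\bar\sigma$ be the smallest and largest $\sigma_c$. Stochastic gradient descent on the squared loss gives

$$\psi_{\ell,i}=\psi_{\ell,i-1}+\mu\,(w_\ell^\circ+v_{\ell,i}-\psi_{\ell,i-1}).\tag{2}$$

This model satisfies all the risk and noise conditions of [1]. Stacking the errors $x_{\ell,i}\triangleq\psi_{\ell,i}-w_\ell^\circ$ over $\mathcal N\cup\{k\}$, we have

$$x_i=(1-\mu)x_{i-1}+\mu v_i.\tag{3}$$

### C. Assumptions

Let $\alpha>0$ be the test threshold and $r\triangleq\sqrt\alpha$. For $S\subseteq\mathcal N$, put

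$$\bar w_S\triangleq\frac{m_1+\sum_{\ell\in S}w_\ell^\circ}{|S|+1}.\tag{4}$$

The steady-state law uses three conditions.

1. *General position.* No model lies in the interior of a segment $[m_1,m_c]$. This is automatic when $C=2$.
2. *No ties.* We have $\|m_c-\bar w_S\|\ne r$ for all $c$ and $S$, and $D_c/r$ is not an integer for $c\neq1$. This excludes countably many values of $\alpha$.
3. *Small threshold.* We have $\alpha\le\alpha_0$, where $\alpha_0$ is a sufficiently small constant depending only on the models and noise levels. In particular, $r<\min\{1,\delta/4\}$.

The sizes $n_c$ are unrestricted.

## III. Clustering Scheme

Fix $\nu,\gamma\in(0,1)$. With uniform weights, the scheme of [1] at agent $k$ consists of (2) followed by

$$b_\ell(i)=\mathbb 1\{\|\psi_{\ell,i}-w_{i-1}\|^2\le\alpha\},\tag{5}$$

$$f_\ell(i)=\nu f_\ell(i-1)+(1-\nu)b_\ell(i),\qquad S_i=\{\ell\in\mathcal N:f_\ell(i)\ge\gamma\},\tag{6}$$

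$$w_i=\frac{\psi_{k,i}+\sum_{\ell\in S_i}\psi_{\ell,i}}{|S_i|+1}.\tag{7}$$

All variables start from zero at time $-1$, so $f_\ell(i)<1$ always. Neighbor $\ell$ *passes* at time $i$ if $b_\ell(i)=1$, and is *trusted* if $\ell\in S_i$. The pair $(x_i,f(i))$ is a Markov chain that does not depend on the clustering decisions of other agents.

## IV. Energy Analysis

### A. Trust Dynamics

Fix an integer $\tau$ with $\nu^\tau<\min\{\gamma,1-\gamma\}$. Recursion (6) has two properties that we use repeatedly:

- A neighbor enters $S_i$ only at an instant when it passes, and leaves only at an instant when it fails.
- It is trusted after $\tau$ consecutive passes, and untrusted after $\tau$ consecutive failures.

Introduce the energy

$$\Phi(\psi,S,w)\triangleq\|\psi_k-w\|^2+\sum_{\ell\in S}\big(\|\psi_\ell-w\|^2-\alpha\big).\tag{8}$$

By the first property, updating $S$ adds only nonpositive terms and removes only positive ones. Moreover, (7) minimizes $\Phi$ over $w$. Hence

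$$\Phi(\psi_i,S_i,w_i)\le\Phi(\psi_i,S_i,w_{i-1})\le\Phi(\psi_i,S_{i-1},w_{i-1}).\tag{9}$$

### B. Rest States

Choose $\eta\in(0,r]$ such that every $\|m_c-\bar w_S\|$ differs from $r$ by more than $4\eta$. While $\|x_i\|\le2\eta$, all tests have the same outcomes as they would for $x\equiv0$. By (9) and the absence of ties, each change of $S$ then strictly decreases $\Phi(w^\circ,S,\bar w_S)$. There are therefore fewer than $2^n$ changes.

If $S$ is unchanged for $\tau$ steps, then $S=\{\ell:\|w_\ell^\circ-\bar w_S\|\le r\}$, and it stays fixed while $\|x_i\|\le2\eta$. Since $2r<\delta$, the solutions of this equation are exactly the sets $\mathcal C_c$ for which

$$D_c<(n_c+1)\,r.\tag{10}$$

We call these clusters *stable*. Cluster 1 is always stable.

The agent is *at rest in $c$* at time $i$ if $c$ is stable, $S_i=\mathcal C_c$ and $\|x_i\|\le\eta$. We have shown that any $2^n\tau+1$ consecutive instants with $\|x_i\|\le\eta$ end at rest.

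### C. Typical Paths

Set

$$\epsilon\triangleq\alpha^{1/6},\quad B\triangleq1+\alpha n,\quad \Lambda\triangleq\frac{B+D^2}{\underline\sigma^2},\quad L\triangleq\lceil\mu^{-3/2}\rceil.\tag{11}$$

Gaussian concentration [10, Thm. 5.6] implies that a Gaussian vector $y$ whose covariance has norm at most $\omega^2$ satisfies

$$\Pr\big(\|y\|\ge(\mathbb E\|y\|^2)^{1/2}+z\big)\le e^{-z^2/2\omega^2},\qquad z\ge0.\tag{12}$$

Restart the clock at any state with $\|x_0\|\le\eta$. Let $\mathcal G$ be the event

$$\max_{j\le L}\|x_j\|^2\le K_0B,\qquad \mu\sum_{j=0}^L\|x_j\|^2\le K_0B,\qquad \sum_{j=1}^L\|x_j-x_{j-1}\|^2\le\mu^{1/4}.\tag{13}$$

The impulse response of (3) sums to one. Hence the vectors $x_j$ and $\sqrt\mu\,\mathrm{col}\{x_j\}_{j\le L}$ have $\omega^2\le\mu\bar\sigma^2$, and their second moments are at most $1+o(1)$. The vector of increments has $\omega^2\le4\mu^2\bar\sigma^2$ and second moment $O(\mu^{1/2})$.

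Apply (12) with $z^2=4\bar\sigma^2\Lambda$ in the first two cases and $z=\mu^{1/8}/2$ in the third. This gives

$$\Pr(\mathcal G^c)\le e^{-\Lambda/\mu}$$

for a constant $K_0\ge1$ depending only on the models and noise levels. The same computation applies, without conditioning, to any window of length $L$ that starts late enough.

On $\mathcal G$, the vector $x_j$ moves by at most $r/4$ in $\tau$ steps. Also, only $O(1/\mu)=o(L)$ instants have $\|x_j\|>\eta$. The agent is therefore at rest at some time in $[1,L]$.

## V. Performance Analysis

Write $E_c=V_c-U_c$, where

$$U_c\triangleq\alpha n_c/\sigma_c^2,\qquad V_c\triangleq D_c^2/\sigma_1^2.\tag{14}$$

Note that $U_a+V_c\le\Lambda$ for all $a,c$. We write $y\preceq y'$ if $y\le e^{K\epsilon B/\mu}y'$ for all small $\mu$. This relation absorbs factors $e^{o(1/\mu)}$, including powers of $L$.

Let $a\ne c$ be stable, and start at rest in $a$. Over all such starting states, define:

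- $\overline P_{ac}$, the supremum of the probability that $S_j=\mathcal C_c$ for some $j\le L$;
- $\underline P_{ac}$, the infimum of the probability of being at rest in $c$ at some $j\le L$.

We bound these quantities and then balance the flows between clusters.

### A. The Cost of Leaving a Cluster

Start at rest in $a$, and place the origin at $m_a$. Split $S_j$ into its members $S_j'=S_j\cap\mathcal C_a$ and its outsiders $S_j''=S_j\setminus\mathcal C_a$. Put $n_*\triangleq\epsilon B/\alpha=B\epsilon^{-5}$, and assume for now that $n_a>n_*$.

Suppose that $\mathcal G$ holds and that $|S_t'|\le n_*$ for the first time at some $t\le L$. We show that the noise of the members must have raised the energy by almost $\alpha n_a$.

*1) Location of the fused estimate.* We claim that

$$\|w_j\|\le\frac{\|x_j\|}{\sqrt{n_*}}+\frac D{n_*}\le(\sqrt{K_0}+D)\,\epsilon^{5/2},\qquad 0\le j<t.\tag{15}$$

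Let $j\le t$, and assume (15) at all earlier times. An outsider $\ell\in S_j''$ was untrusted at time 0, so it passed a test at some positive time in $(j-\tau,j]$. Hence

$$\|\psi_{\ell,j}\|\le(\sqrt{K_0}+D)\epsilon^{5/2}+2r\le K\epsilon^{5/2}\le\delta/2\le\|x_{\ell,j}\|.$$

In particular, $|S_j''|\le4\|x_j\|^2/\delta^2$. Every trusted neighbor now satisfies $\|\psi_{\ell,j}\|\le\|x_{\ell,j}\|$, so (7) gives

$$(|S_j|+1)\|w_j\|\le D+\sqrt{|S_j|+1}\,\|x_j\|.$$

For $j<t$ we have $|S_j|>n_*$, and (15) follows by induction.

*2) Energy at the two ends.* Let $\Psi\triangleq\Phi-\|\psi_k\|^2$, which also obeys (9). Let $s$ be the last time in $[0,t)$ with $\|x_s\|\le\epsilon$. It exists because $\eta\le\epsilon$.

At nonnegative times $j\in[s-\tau,s]$ we have $\|x_j\|\le2\epsilon$. Since $r=\epsilon^3$, (15) then gives $\|w_j\|\le2\epsilon^{7/2}+D\epsilon^5\le r/4$. A member with $\|x_{\ell,s}\|\le r/2$ has thus passed its last $\tau$ tests, or all its tests since time 0, and is trusted at time $s$.

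It follows that at most $4\epsilon^2/\alpha$ members are untrusted at time $s$. No outsider is trusted, since $\epsilon<\delta/2$. Consequently,

$$\Psi(\psi_s,S_s,w_s)\le\Psi(\psi_s,S_s,0)\le5\epsilon^2-\alpha n_a.\tag{16}$$

At the other end, $|S_t|\le n_*+KB$, so

$$\Psi(\psi_t,S_t,w_{t-1})\ge-\alpha|S_t|-2\|\psi_{k,t}\|\,\|w_{t-1}\|\ge-K\epsilon B.\tag{17}$$

*3) Energy increments.* Define block vectors $p_j$ and $q_j$ by

$$p_{\ell,j}=\psi_{\ell,j}-w_j\ \ (\ell\in S_j'),\qquad q_{\ell,j}=\psi_{\ell,j}-w_j\ \ (\ell\in S_j''),\qquad q_{k,j}=-w_j,$$

with all other blocks zero. Expanding the squares and using (3),

$$\Psi(\psi_{j+1},S_j,w_j)-\Psi(\psi_j,S_j,w_j)\le2\mu(p_j+q_j)^\top(v_{j+1}-x_j)+\|x_{j+1}-x_j\|^2.\tag{18}$$

Members have $x_{\ell,j}=p_{\ell,j}+w_j$, and the deviations from the average (7) sum to zero. Therefore

$$p_j^\top x_j=\|p_j\|^2+w_j^\top\Big(w_j-\psi_{k,j}-\sum_{\ell\in S_j''}q_{\ell,j}\Big).$$

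For $s<j<t$ we have $\|x_j\|>\epsilon$, and step 1 yields

$$\|w_j\|\le K\epsilon^{5/2}\|x_j\|\le K\epsilon^{3/2}\|x_j\|^2,\qquad \sum_{\ell\in S_j''}\|q_{\ell,j}\|\le K\epsilon^{5/2}\|x_j\|^2.$$

Together with (15) and $\|\psi_{k,j}\|\le D+\|x_j\|$, these estimates give

$$\|q_j\|^2\le K\epsilon^5\|x_j\|^2,\qquad (p_j+q_j)^\top x_j\ge\|p_j\|^2-K\epsilon^{3/2}\|x_j\|^2.\tag{19}$$

Introduce

$$X_{s,t}\triangleq2\mu\sum_{j=s}^{t-1}\big(p_j^\top v_{j+1}-\|p_j\|^2\big),\qquad Y_{s,t}\triangleq2\mu\sum_{j=s}^{t-1}\big(q_j^\top v_{j+1}-\|q_j\|^2/\epsilon\big).$$

Sum (18) over $s\le j<t$, and use (9), (13), (16), (17) and (19). The index $j=s$, which (19) does not cover, contributes an error $O(\mu)$. We obtain

$$X_{s,t}+Y_{s,t}\ge\alpha n_a-K\epsilon B.\tag{20}$$

*4) Probability bound.* The vectors $p_j$ and $q_j$ are determined by time $j$. For deterministic $s<t$, the Gaussian moment generating function therefore gives

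$$\mathbb E\,e^{X_{s,t}/(\mu\sigma_a^2)}=1,\qquad \mathbb E\,e^{Y_{s,t}/(\epsilon\mu\bar\sigma^2)}\le1.$$

The first identity also holds conditionally on the entire noise sequence of agent $k$, because the $k$-th block of $p_j$ is zero.

Apply Markov's inequality to each of the at most $L^2$ pairs $(s,t)$. Outside an event of probability $L^2e^{-\Lambda/\mu}$, every $Y_{s,t}$ is at most $\epsilon\bar\sigma^2\Lambda\le K\epsilon B$. Then (20) forces some $X_{s,t}\ge\alpha n_a-K\epsilon B$. Thus, for any event $\mathcal H$ determined by the noise of agent $k$,

$$\Pr\big(\mathcal H,\ S_j'=\emptyset\text{ for some }j\le L\big)\preceq e^{-U_a/\mu}\Pr(\mathcal H)+e^{-\Lambda/\mu}.\tag{21}$$

If $n_a\le n_*$, then $U_a\le K\epsilon B$ and (21) holds trivially.

### B. The Cost of Reaching a Cluster

Start at rest in $a$, and place the origin at $m_1$, so that $\psi_k=x_k$. Let $c$ be stable with $D_c>D_a$. We show that on $\mathcal G$, reaching $S_j=\mathcal C_c$ by time $L$ requires

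$$\max_{j\le L}\|x_{k,j}\|\ge D_c-K\epsilon B.\tag{22}$$

Let $g$ be the smallest positive difference among $D_1,\dots,D_C$. Put $\xi\triangleq(9K_0rB)^{1/3}$, so that $4r\le\xi\le K\epsilon B$. If $2\xi\ge g$, then (22) is trivial for large $K$.

Otherwise, put $R\triangleq D_c-\xi$ and suppose that $\|\psi_{k,j}\|\le R-\xi$ throughout. No model has norm in $(R-\xi,R+\xi)$, and $\|w_0\|\le D_a+\eta\le R$.

Let $j$ be the first time at which $\|w_j\|>R$ or $S_j=\mathcal C_c$. Each $\ell\in S_j$ passed a test at a positive time in $(j-\tau,j]$, unless $j<\tau$ and $\ell\in S_0$. In either case, $\|\psi_{\ell,j}\|\le R+2r$.

- If $\|w_j\|>R$, then (7) gives $\sum_{\ell\in S_j}(\|\psi_{\ell,j}\|-R)>\xi$. At least $\xi/2r$ neighbors therefore have iterates with norm in $(R,R+2r]$.
- If $S_j=\mathcal C_c$, then all members of $\mathcal C_c$ have iterates with norm at most $R+2r$. By (10), there are $n_c>D_c/r-1\ge\xi/2r$ of them.

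In both cases, at least $\xi/2r$ neighbors are at distance at least $\xi/2$ from their models. Hence $\|x_j\|^2\ge\xi^3/8r>K_0B$, contrary to (13). This proves (22).

Each coordinate of $x_{k,j}$ has variance at most $\mu\sigma_1^2/(2-\mu)$. By (12), the event (22) has probability $\preceq e^{-V_c/\mu}$. We take this event as $\mathcal H$ in (21) when $D_c>D_a$, and the sure event otherwise. This gives

$$\overline P_{ac}\preceq\begin{cases}e^{-(U_a+V_c)/\mu},&D_c>D_a,\\ e^{-U_a/\mu},&D_c\le D_a.\end{cases}\tag{23}$$

### C. Paths That Attain These Costs

We next establish that, for distinct stable clusters,

$$\underline P_{ac}\succeq e^{-(U_a+V_c)/\mu}\qquad\text{if }a=1\text{ or }c=1.\tag{24}$$

*1) Steering the iterates.* Put $h=\mu^{3/5}$ and $T=\lceil\mu^{-1}\log(1/\mu)\rceil$, and define

$$\lambda_j=\begin{cases}0,&j<T,\\(1-h)(1-\mu)^{2T-j},&T\le j\le2T,\\(1+h)(1-\mu)^{j-2T-1},&2T<j\le3T.\end{cases}$$

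Fix a target $\psi^\star=w^\circ+x^\star$. Let $W$ be the sum over agents of $\|x_\ell^\star\|^2$ divided by the agent's noise variance. Let $\mathcal T$ be the event that every coordinate of $x_j-(1-\mu)^jx_0-\lambda_jx^\star$ is at most $2\mu^{2/3}$ in magnitude, for all $j\le3T$. We claim that

$$\Pr(\mathcal T)\ge e^{-(W+o(1))/\mu}.\tag{25}$$

First take $x^\star=0$, and write $y_j=x_j-(1-\mu)^jx_0$. Šidák's inequality [11] states that jointly Gaussian zero-mean scalars satisfy $\Pr(\bigcap_m\{|z_m|\le t_m\})\ge\prod_m\Pr(|z_m|\le t_m)$. We impose the bound $\mu^{2/3}$ on two families of scalars.

- The first consists of the coordinates of $y_j$ at multiples of $\lceil\mu^{-1/2}\rceil$. There are $O(\mu^{-1/2}\log(1/\mu))$ of these. Each has variance $O(\mu)$, so each bound holds with probability at least a constant times $\mu^{1/6}$.
- The second consists of the coordinates of $y_j-y_{j'}$, where $j'$ is the preceding multiple. These have variance $O(\mu^{3/2})$, so the product of their probabilities tends to one.

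Thus $\Pr(\mathcal T)\ge e^{-o(1/\mu)}$ when $x^\star=0$.

For general $x^\star$, the event is obtained by shifting $v_j$ by $\zeta_jx^\star$, where $\zeta_j=(\lambda_j-(1-\mu)\lambda_{j-1})/\mu$. The unshifted event is symmetric, so the shift multiplies its probability by at least $\exp(-\tfrac W2\sum_j\zeta_j^2)$. This follows from the Gaussian density and $\cosh\ge1$.

We have $\zeta_T\le1$, $\zeta_j=(2-\mu)\lambda_j$ for $T<j\le2T$, and $\zeta_{2T+1}=O(\mu^{-2/5})$. All other $\zeta_j$ vanish. Hence $\frac12\sum_j\zeta_j^2\le(1+o(1))/\mu$, which proves (25).

On $\mathcal T$ we have $\|x_j\|\le2\eta$ up to time $T$. During that period $S_j=\mathcal C_a$ and all members pass. From time $T$ onward, $x_j=\lambda_jx^\star+o(h)$.

Put $d=\|m_c-m_a\|$ and $u=(m_c-m_a)/d$. Since $d/r$ is not an integer, there are two cases.

*2) The case $d<(n_a+1)r$.* Choose an integer $J$ with $|J-d/r|<1$ and the same parity as $n_a$. Then $0\le J\le n_a$. The target places:

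- agent $k$ at $\psi_k^\star=m_a+Jru$;
- $(n_a-J)/2$ members of $\mathcal C_a$ at $m_a+ru$, and the remaining members at $m_a-ru$;
- all other neighbors at their models.

The target positions of $\mathcal C_a\cup\{k\}$ average to $m_a$. Also $\|\psi_k^\star-m_c\|<r$, so $W\le U_a+V_c+Kr$.

Let $\beta=(m_1-m_a)/(n_a+1)$, which has $\|\beta\|<r$ by stability. While $S_{j-1}=\mathcal C_a$, all outsiders fail at time $j>T$, and the test distance of each member is

$$\|\pm\lambda_jru-(1-\lambda_{j-1})\beta\|+o(h).$$

For $T<j\le2T$, this is at most $r-h(r-\|\beta\|)+o(h)<r$. For $2T<j\le2T+\tau$, it is at least $r+h(r-\|\beta\|)-o(h)>r$.

At time $2T$, every member thus has $1-\nu^{2T}\le f_\ell<1$. Consequently, all members leave at the same instant $2T+\tau'$, where $\tau'\le\tau$ is the least integer with $\nu^{\tau'}\le\gamma$. The fused estimate then jumps to $\psi_k^\star+o(1)$.

During the next $\tau$ steps, $S_j\subseteq\mathcal C_c$ implies $\|w_j-m_c\|\le\|\psi_k^\star-m_c\|+o(1)$. Exactly the members of $\mathcal C_c$ therefore pass, and $S_j$ becomes $\mathcal C_c$. Afterwards, agent $k$ moves along the segment from $\psi_k^\star$ to $m_1$, and

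$$\|w_j-m_c\|\le\frac{\max\{D_c,\|\psi_k^\star-m_c\|\}}{n_c+1}+o(1).$$

The fraction is less than $r$ by (10). Hence $S_j=\mathcal C_c$ persists, and the agent is at rest in $c$ at time $3T\le L$.

*3) The case $d>(n_a+1)r$.* Stability forces $a=1$. The target places agent $k$ at $m_c$ and all neighbors at their models, so $W=V_c$.

By induction and general position, $w_j$ stays within $o(1)$ of $[m_1,m_c]$, and no third cluster is ever trusted. For $2T\le j\le2T+2\tau$, we have $\|w_j-m_1\|\ge d/(n_1+1)-o(1)$, where $d/(n_1+1)>r$. Every member of $\mathcal C_1$ is therefore untrusted at time $2T+\tau$. The last paragraph of the previous case now applies with $\psi_k^\star=m_c$. This proves (24).

### D. The Steady-State Law

For fixed $\mu$, take any sequence $I\to\infty$ along which the following limits exist for all stable $c$:

$$\Pi_c=\lim\frac1I\sum_{i<I}\Pr(S_i=\mathcal C_c),\qquad \pi_c=\lim\frac1I\sum_{i<I}\Pr(\text{at rest in $c$ at time $i$}).$$

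All estimates below are uniform over the choice of sequence. By Section IV-B and (12), $1-\sum_c\pi_c$ is exponentially small in $1/\mu$.

Let $Z$ be a set of stable clusters. Along the successive rest times, the numbers of exits from $Z$ and entries into $Z$ differ by at most one. If a rest in $Z$ is followed within $L$ steps by a rest outside $Z$, then an exit occurs in between, and each exit is counted in this way at most $L$ times. An entry either takes at most $L$ steps or involves a failure of $\mathcal G$. The Markov property gives

$$\sum_{a\in Z}\pi_a\max_{c\notin Z}\underline P_{ac}\le L\sum_{a\notin Z}\pi_a\Big(\sum_{c\in Z}\overline P_{ac}+e^{-\Lambda/\mu}\Big).\tag{26}$$

Put $F_c\triangleq\pi_ce^{-U_c/\mu}$, and fix a stable $c\ne1$. Take $Z=\{a:D_a\ge D_c\}$ in (26), and keep on the left only the transition from $c$ to 1. Since $V_1=0$, (23) and (24) give

$$F_c\preceq e^{-V_c/\mu}\max_{a:\,D_a<D_c}F_a.$$

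Induction in increasing order of $D_c$ yields $F_c\preceq e^{-V_c/\mu}F_1$.

Next let $Z$ contain every stable cluster except $c$, and keep only the transition from 1 to $c$. This yields $e^{-V_c/\mu}F_1\preceq F_c$. Therefore

$$F_1e^{-E_c/\mu}\preceq\pi_c\preceq F_1e^{-E_c/\mu}.$$

Let $E_{\min}\triangleq\min_cE_c$. Any minimizer is stable, because $E_c\le E_1\le0$ implies $n_cr\ge D_c^2\sigma_c^2/(r\sigma_1^2)\ge D_c$. Since the $\pi_c$ sum to $1-o(1)$, it follows that

$$e^{-(E_c-E_{\min})/\mu}\preceq\pi_c\preceq e^{-(E_c-E_{\min})/\mu}.$$

Finally, a late time $i$ has a rest time in $(i-L,i]$, except with probability $e^{-\Lambda/\mu}$. Hence

$$\pi_c\le\Pi_c\le L\pi_c+L\sum_{a\ne c}\pi_a\overline P_{ac}+e^{-\Lambda/\mu}.$$

In both cases of (23), the bound $F_a\preceq e^{-V_a/\mu}F_1$ gives $\pi_a\overline P_{ac}\preceq e^{-V_c/\mu}F_1\preceq\pi_c$. Also $E_c-E_{\min}\le\Lambda$. Thus $\Pi_c\preceq\pi_c$, and we have proved the main result.

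**Theorem.** *Consider (2) and (5)–(7) under the assumptions of Section II-C. There is a constant $K$, depending only on the models and noise levels, with the following property. For all sizes $n_c$, all $\nu,\gamma\in(0,1)$ and all sufficiently small $\mu$, every stable cluster satisfies*

$$\big|\,\mu\log\Pi_c+E_c-E_{\min}\big|\le K\alpha^{1/6}(1+\alpha n).\tag{27}$$

*All other trusted sets together have a long-run probability that is exponentially small in $1/\mu$.*

### E. Error Probabilities

As in [1], rejecting a neighbor from cluster 1 is an error of type I, and trusting a foreign neighbor is an error of type II. We measure both by their long-run average probabilities. Let $\Delta$ denote the right side of (27).

- If $E_1<E_c-\Delta$ for all $c\ne1$, both error probabilities decay exponentially in $1/\mu$.
- If some $c\ne1$ has $E_c<E_a-\Delta$ for all $a\ne c$, then $\Pi_c\to1$. The type I probability tends to **one** for every member of $\mathcal C_1$, and the type II probability tends to **one** for every member of $\mathcal C_c$.

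Suppose the noise levels are equal. For two clusters, with $\alpha\to0$ and $\alpha n$ bounded, the transition is sharp and occurs at

$$\alpha\,(n_2-n_1)=\delta^2.\tag{28}$$

For fixed $\alpha$ and large $n$, any cluster whose share $n_c/n$ exceeds every other share by $K\alpha^{1/6}$ is selected. The agent then follows the local plurality, whichever model generates its own data.

## VI. Application to the Choice of Weights

Capture is possible because the self-weight in (7) shrinks as the trusted set grows. The framework of [1] also permits a fixed self-weight $\theta\in(0,1]$, a choice used in [6]:

$$w_i=\theta\psi_{k,i}+\frac{1-\theta}{|S_i|}\sum_{\ell\in S_i}\psi_{\ell,i},\tag{29}$$

with $w_i=\psi_{k,i}$ when $S_i$ is empty. In this section, we replace the assumptions of Section II-C by the single condition $r<\theta\delta$.

Place the origin at $m_1$, choose $\eta>0$ with $2\eta<\min\{r,\theta\delta-r\}$, and consider a period with $\|x_i\|\le\eta$. Suppose all trusted neighbors have models of norm at most $\rho$, where $\rho\ge\delta$. Then $\|w_i\|\le(1-\theta)\rho+\eta$, so every neighbor whose model has norm at least $\rho$ fails.

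The foreign clusters are thus removed from the outside inward, in at most $\tau$ steps each. After that, $\|w_i\|\le\eta$ and exactly the members of $\mathcal C_1$ pass. Hence $S_i=\mathcal C_1$ after $C\tau$ steps. By the argument of Section IV-C, every late window of length $L$ contains such an instant, except with probability $e^{-\Lambda/\mu}$.

Outside this exceptional event, an error at time $i$ requires a wrong test at one of the last $L$ instants $j$, made while $S_{j-1}=\mathcal C_1$. Such a test concerns the Gaussian vector $\psi_{\ell,j}-w'_{j-1}$, where $w'$ is (29) evaluated with the fixed set $\mathcal C_1$.

Put $\omega^2=\mu\bar\sigma^2/(2-\mu)$. For $\ell\in\mathcal C_1$, this vector has limiting mean zero and limiting coordinate variance at most

$$\omega^2\Big[1+\theta^2+\frac{(1-\theta)^2-2(1-\mu)(1-\theta)}{n_1}\Big]\le(1+\theta^2)\,\omega^2.$$

For a foreign $\ell$, the limiting mean has norm at least $\delta$, and the coordinate variance is at most $2\omega^2$. A union bound and (12) give, for every neighborhood,

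$$\limsup_{\mu\to0}\ \mu\log\limsup_{i\to\infty}\Pr(S_i\ne\mathcal C_1)\le-\frac1{\bar\sigma^2}\min\Big\{\frac{r^2}{1+\theta^2},\frac{(\delta-r)^2}2\Big\}.\tag{30}$$

For comparison, take equal noise levels $\sigma^2$ and an agent with at least one neighbor in its own cluster and one at distance $\delta$. Without prior cluster information, the decoupled test of [2] thresholds $\|\psi_{\ell,i}-\psi_{k,i}\|$. The difference is Gaussian, so the exact exponent of that test is

$$\frac{\min\{r^2,(\delta-r)^2\}}{2\sigma^2}\le0.125\,\frac{\delta^2}{\sigma^2}.$$

With $\theta=1/2$ and $r=4\delta/9$, (30) gives an exponent of at least $\frac{25}{162}\delta^2/\sigma^2>0.154\,\delta^2/\sigma^2$. Feedback can thus improve on the decoupled test, provided the agent keeps enough weight on itself.

## VII. An Example with a Small Neighborhood

The theorem concerns long-run behavior. Capture can also occur during the initial transient. Consider (7) with two clusters, and replace the assumptions of Section II-C by

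$$2r<\delta<(n_2+1)r,\qquad n_2\ge n_1+2.\tag{31}$$

Fix any small tolerance. By (12), there is a $\kappa>0$ such that, with probability tending to one, all iterates stay within this tolerance of their means until time $e^{\kappa/\mu}$. All the comparisons below are strict, so it suffices to follow the means.

These means start at zero, and their separation $d_i=(1-(1-\mu)^{i+1})\delta$ grows slowly. All neighbors are therefore trusted after $\tau$ steps. Put $\rho=(n_1+1)/(n+1)<1/2$. While all of $\mathcal C_2$ is trusted, the test distance is at most $\rho d_i+O(\mu)$ for its members and at least $(1-\rho)d_i-O(\mu)$ for members of $\mathcal C_1$.

Members of $\mathcal C_2$ thus pass until $d_i$ reaches $2r$, which takes $O(1/\mu)$ steps. Members of $\mathcal C_1$ fail during the last $\tau$ of those steps. From then on $S_i=\mathcal C_2$, because the two test distances are, up to $O(\mu)$, at most $\delta/(n_2+1)<r$ and at least $2r(1-\rho)>r$.

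With probability tending to one, the agent is captured within $O(1/\mu)$ steps and remains captured until time $e^{\kappa/\mu}$. For the threshold $\alpha=0.015$ used in [1], condition (31) holds with $n_1=1$, $n_2=4$ and any $\delta\in[0.25,0.61]$.

## VIII. Conclusion

For Gaussian mean estimation with uniform weights, models in general position and a small generic threshold, we found the long-run law of the integrated clustering loop, up to the error in (27). Leaving a cluster costs $\alpha$ per member and reaching a more distant one costs its squared distance from the agent's model, each divided by the relevant noise variance. The balance can favor a foreign cluster. A fixed self-weight $\theta>\sqrt\alpha/\delta$ restores exponentially small errors in every neighborhood.

We do not claim that the power $1/6$ is optimal. Regression data, forgetting factors that vary with the step-size, and the linking step of [1] are not covered.

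## References

[1] S. Khawatmi, A. H. Sayed, and A. M. Zoubir, "Decentralized clustering and linking by networked agents," arXiv:1610.09112, 2016.

[2] X. Zhao and A. H. Sayed, "Distributed clustering and learning over networks," *IEEE Trans. Signal Process.*, 2015; arXiv:1409.6111.

[3] J. Chen, C. Richard, and A. H. Sayed, "Diffusion LMS over multitask networks," *IEEE Trans. Signal Process.*, 2015; arXiv:1404.6813.

[4] F. Galante, G. Neglia, and E. Leonardi, "Scalable decentralized algorithms for online personalized mean estimation," *Proc. AAAI*, 2025; arXiv:2402.12812.

[5] S. Khawatmi, A. M. Zoubir, and A. H. Sayed, "Decentralized decision-making over multi-task networks," arXiv:1812.08843, 2018.

[6] S. Marano and A. H. Sayed, "Decision learning and adaptation over multi-task networks," arXiv:1912.05967, 2019.

[7] Y. Cheng, "Mean shift, mode seeking, and clustering," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 17, pp. 790–799, 1995.

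[8] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[9] A. Dembo and O. Zeitouni, "A large deviations analysis of range tracking loops," *IEEE Trans. Automat. Control*, vol. 39, pp. 360–364, 1994.

[10] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[11] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, pp. 626–633, 1967.
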